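\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}

\title{\bfseries Validity of the orthogonalized loss-likelihood bootstrap
under informative sampling via a single strong law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central theorem of \citet{mkc2026}: under Poisson
sampling, the loss-likelihood bootstrap of an orthogonalized design-weighted
score is asymptotically normal with the sandwich covariance, and its credible
sets have their nominal coverage. The logarithm of the conditional
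characteristic function of the bootstrap score is exactly a sample mean, in
which $n^{-1/2}$ appears as one more parameter. The uniform strong law of large
numbers that locates the roots therefore gives the conditional central limit
theorem as well. No empirical-process limit, functional delta method or
Lindeberg condition is used. We state the regularity conditions that the
original formulation leaves implicit, and show by two examples that its printed
hypotheses alone do not suffice.
\end{abstract}

\section{Introduction}

Under an informative design, a posterior for a superpopulation parameter must
correct for selection in both its center and its spread. \citet{mkc2026},
hereafter MKC, fit a working model for the design weights, use it to build an
orthogonalized score, and solve the score equation repeatedly with the Dirichlet
weights of \citet{rubin1981}, keeping the fitted model fixed. Their Theorem~1
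asserts that the solutions reproduce the sampling distribution of the point
estimator, even if the working model is wrong.

Results of this kind have been reached by three routes. The first starts from a
functional limit theorem for the weighted empirical process
\citep{lo1987,pw1993,cheng2010}. MKC take this route, adding Hadamard
differentiability and the functional delta method. The second goes back to the
analysis by \citet{newton1991} of the weighted likelihood bootstrap
\citep{nr1994}. It establishes conditional consistency through the inverse
function theorem, expands the weighted score, and verifies a central limit
theorem for a triangular array. \citet{lyddon2019} carry it over to general
losses and \citet{das2025} to survey weights; these are the arguments closest to
ours. The third, due to \citet{cb2005}, allows general weights and bounds the
remainder through second derivatives of the estimating function. Bayesian
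bootstraps with estimated nuisance parameters are also studied by
\citet{luo2021} and, as reported there, by \citet{sabbagh2026}.

In this paper all the bootstrap asymptotics come from one elementary fact, the
uniform strong law for continuous functions on a compact set. Applied to the
score and its derivative, it reduces the existence, consistency and
linearization of both the estimator and the bootstrap draw to one deterministic
argument. Applied to the log characteristic function, with $n^{-1/2}$ treated as
a parameter, it gives the conditional Gaussian limit along every convergent
sequence of parameter values at once. Estimated parameters can then be
substituted directly. There is no triangular-array condition to check, and the
conditional limit needs no rate of convergence and no second derivative of the
score. We use no result of MKC and no bootstrap limit theorem.

Several ingredients are borrowed. The score and its exact centering are those of
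MKC. The uniform strong law is classical \citep{jennrich1969}, as are the
Bartlett identities. Exponential weights and the expansion about the point
estimator are standard in the second route, and our contraction argument is the
one underlying the inverse function theorem, applied to likelihood equations by
\citet{foutz1977}. Our contribution is the use of identity (\ref{eq:cf}) below,
a variant of the characteristic-function proof of the central limit theorem, and
the shorter argument it permits.

Section~\ref{sec:setup} fixes the sampling model. Section~\ref{sec:llb}
describes the procedure and states the theorem, and Section~\ref{sec:conclusion}
closes with brief comments. The proof and the two examples are in the
appendices.

\section{Basic Setup}
\label{sec:setup}

Let the units be independent copies of $(X,Y,W,I)$, the first $N$ of which form
the finite population. Given $X=x$, the response $Y$ has density
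$f(y\mid x;\theta_0)$, where $\theta_0\in\Theta\subset\mathbb R^d$. Selection is
by Poisson sampling: $P(I=1\mid X,Y,W)=1/W$. Write $E_p$ for the population
expectation, $E_s$ for the expectation given $I=1$, and $\varrho=P(I=1)$.
Conditioning on $(X,Y,W)$ gives the Horvitz--Thompson identity
\begin{equation}
E_s\{W h(X,Y)\}=\varrho^{-1}E_p\{h(X,Y)\}.
\label{eq:ht}
\end{equation}

List the selected triples $(X,Y,W)$ in order as $Z_1,Z_2,\ldots$; we call this
sequence the data. It is i.i.d.\ and independent of the sequence of indicators,
and the sample size $n$ tends to infinity with $N$ almost surely. We may
therefore index all limits by a nonrandom $n$. Remark~\ref{rmk:redrawn} treats
samples that are drawn afresh for each $N$.

\section{The loss-likelihood bootstrap via a single strong law}
\label{sec:llb}

\subsection{The orthogonalized score}

Let $q(x,y;\eta)>0$ be a working factor free of $\theta$. In the theorem of MKC
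it is $\tilde\pi(x,y;\eta)$, the reciprocal of the mean of a working density
$f_s(w\mid x,y;\eta)$ for the weight; its form plays no role here. Let
$\hat\eta_n$ be an estimator computed from $Z_1,\ldots,Z_n$, with probability
limit $\eta^*$. Put $\gamma=(\theta,\eta)$ and $\gamma_0=(\theta_0,\eta^*)$.
With $S=\partial_\theta\log f$, define
\[
C(x;\gamma)=\int qf\,dy,\qquad
m(x;\gamma)=C^{-1}\int qSf\,dy,\qquad r=S-m .
\]
The orthogonalized score is $\psi^\perp=qr$. We write
$\varphi(\gamma)=Wqr$ for its design-weighted version and $\varphi_i(\gamma)$
for the value at $Z_i$. The bread, meat and sandwich, all evaluated at
$\gamma_0$, are
\[
A=E_s(Wq\,rr^\top),\qquad V=E_s(\varphi\varphi^\top),\qquad
\Sigma=A^{-1}VA^{-1}.
\]

\subsection{Profile loss-likelihood bootstrap}

The estimator $\hat\theta_n$ solves $\sum_i\varphi_i(\theta,\hat\eta_n)=0$. A
posterior draw $\theta^{(j)}$ solves
$\sum_i g_{ji}\varphi_i(\theta,\hat\eta_n)=0$, where
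$(g_{j1},\ldots,g_{jn})\sim n\,\mathrm{Dirichlet}(1,\ldots,1)$. MKC speak of
\emph{the} solution. If there are several, we take the one nearest $\theta_0$
(see Remark~\ref{rmk:roots}); if this does not determine a solution, any
measurable value may be assigned.

Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ standard exponential variables, independent
of the data, and realize the weights as $g_{ji}=n\xi_i/\sum_{k\le n}\xi_k$. The
common factor cancels from the equation. Hence $\hat\theta_n$ and $\theta^{(j)}$
are zeros, at $\eta=\hat\eta_n$, of
\[
F_n(\gamma)=\frac1n\sum_{i=1}^n\varphi_i(\gamma)
\qquad\text{and}\qquad
F_n^\xi(\gamma)=\frac1n\sum_{i=1}^n\xi_i\varphi_i(\gamma),
\]
respectively. Conditioning on the data means integrating over $\xi$ alone, which
we denote by $P_\xi$ and $E_\xi$.

For real $b$,
\[
E\,e^{\ii b(\xi_1-1)}=\frac{e^{-\ii b}}{1-\ii b}=\exp\{-b^2\kappa(b)\},
\qquad
\kappa(b)=\int_0^1\frac{u\,du}{1-\ii ub},
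\]
because $u\mapsto\log(1-\ii ub)+\ii ub$ has derivative $b^2u/(1-\ii ub)$. The
function $\kappa$ is continuous, with $|\kappa|\le1/2$ and $\kappa(0)=1/2$.
Multiplying over the units gives, for $t\in\mathbb R^d$, the exact identity
\begin{equation}
E_\xi\exp\bigl\{\ii\,t^\top\sqrt n\,(F_n^\xi-F_n)(\gamma)\bigr\}
=\exp\Bigl\{-\frac1n\sum_{i=1}^nH_i(\gamma,t,n^{-1/2})\Bigr\},
\label{eq:cf}
\end{equation}
where
\[
H_i(\gamma,t,s)=\{t^\top\varphi_i(\gamma)\}^2\,
\kappa\{s\,t^\top\varphi_i(\gamma)\}.
\]
The functions $H_i$ are i.i.d., do not depend on $n$, and are continuous at
$s=0$. The conditional central limit theorem is thus a case of the following law
of large numbers.

\begin{lemma}[Uniform strong law]
\label{lem:slln}
Let $h_1,h_2,\ldots$ be i.i.d.\ random continuous functions on a compact
Euclidean set $U$, with values in a finite-dimensional space and with
$E\sup_U\|h_1\|<\infty$. Then $Eh_1$ is continuous, and
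$n^{-1}\sum_{i\le n}h_i\to Eh_1$ uniformly on $U$ almost surely. In particular,
outside a single null set, $n^{-1}\sum_{i\le n}h_i(u_n)\to Eh_1(u)$ whenever
$u_n\to u$ in $U$.
\end{lemma}

The standard proof is recalled in Appendix~\ref{app:lemma}.

\subsection{Asymptotic validity}

In addition to the model of Section~\ref{sec:setup}, we assume the following for
some closed ball $K$ centered at $\gamma_0$.
\begin{enumerate}[label=(C\arabic*)]
\item $A$ and $V$ are finite and positive definite.
\item $\sqrt n\,(\hat\eta_n-\eta^*)=O_p(1)$.
\item On $K$, the support of $f$ is free of $\theta$, and $C=\int qf\,dy$ is
finite and can be differentiated twice in $\theta$ under the integral sign.
\item $\varphi$ is continuously differentiable on $K$, and
$E_s\sup_K\bigl(\|\varphi\|^2+\|\partial_\gamma\varphi\|\bigr)<\infty$.
\end{enumerate}

\begin{theorem}[Asymptotic validity of the orthogonalized bootstrap]
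\label{thm:main}
Under \textup{(C1)--(C4)}:
\begin{enumerate}[label=(\alph*)]
\item For almost every data sequence along which $\hat\eta_n\to\eta^*$,
\begin{equation}
\sqrt n\,(\theta^{(j)}-\hat\theta_n)\mid\mathrm{data}
\;\rightsquigarrow\;N(0,\Sigma).
\label{eq:main}
\end{equation}
Thus \textup{(\ref{eq:main})} holds almost surely if $\hat\eta_n$ is strongly
consistent. It holds in probability in every case.
\item $\sqrt n\,(\hat\theta_n-\theta_0)\rightsquigarrow N(0,\Sigma)$.
\item Let $\zeta\sim N(0,\Sigma)$, and let $T:\mathbb R^d\to\mathbb R$ be a
continuous function such that $T(\zeta)$ has no atoms. Let $T_n$ be continuous
functions, possibly depending on the data, that converge to $T$ uniformly on
compact sets in probability. For $0<a<1$, let $\tau_n(a)$ be the conditional
$a$-quantile of $T_n\{\sqrt n(\theta^{(j)}-\hat\theta_n)\}$. Then the credible
set
\[
\bigl\{\theta:T_n\{\sqrt n(\theta-\hat\theta_n)\}\le\tau_n(a)\bigr\}
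\]
contains $\theta_0$ with probability tending to $a$. The same is true with
strict inequality.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:theorem} contains the proof. Part~(a) is display (4.10) of
MKC, and part~(c) spells out their coverage claim. Linear $T_n$ give one-sided
intervals and, by subtraction, equal-tailed intervals. Quadratic $T_n$ give
ellipsoids with an estimated shape. The weights and the factor $q$ may be
unbounded.

\begin{remark}[Relation to the printed hypotheses]
\label{rmk:conditions}
MKC state \textup{(C1)}, \textup{(C2)}, continuous differentiability in $\theta$
and uniqueness of the population root. We have made three further points
explicit.

First, \textup{(C3)} is the interchange they perform in their Appendix~B.2.

Second, their Appendix~B.1 expands the score jointly in $(\theta,\eta)$ and
discards the remainder without giving a condition for doing so. Condition
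\textup{(C4)} supplies one, of the same form as the bound in their
Proposition~3(iii). It cannot simply be omitted (Appendix~\ref{app:envelope}).

Third, the almost-sure conclusion requires that consistency of $\hat\eta_n$ be
read in the strong sense; otherwise it is false (Appendix~\ref{app:strong}).
Their $\hat\eta_n$ is a working-model maximum-likelihood estimator. It is
strongly consistent under the usual conditions: a compact parameter set and a
continuous, integrably dominated log-density whose expectation has a unique
maximizer \citep{white1982}.
\end{remark}

\begin{remark}[Choice of root]
\label{rmk:roots}
The proof shows that each equation eventually has exactly one solution in a
fixed ball around $\theta_0$, so all consistent choices of solution have the
same limits. Suppose also that $\Theta$ is compact, that $\varphi$ is continuous
and integrably dominated for $\theta\in\Theta$ and $\eta$ near $\eta^*$, and
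that $\theta_0$ is the only zero of $E_s\varphi(\cdot,\eta^*)$. Then every
choice is consistent, since by Lemma~\ref{lem:slln} any limit point of solutions
is such a zero. Uniqueness of the population root alone does not exclude distant
solutions, as the Cauchy location model shows \citep{reeds1985}.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusion}

The proof separates the two roles of the weight model. The Gaussian shape of the
posterior needs only convergence of $\hat\eta_n$, because the same value is used
in both equations. Orthogonality and the $\sqrt n$ rate are needed only for the
sampling distribution of the center, and hence for coverage.

The argument relies on independent selection and on a finite-dimensional
nuisance parameter. It does not address clustered designs or the cross-fitted
nonparametric procedure in Section~5 of MKC, both of which lie outside their
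Theorem~1.

\appendix
\section*{Appendices}
Appendix~\ref{app:proofs} proves the lemma and the theorem.
Appendix~\ref{app:examples} gives the examples cited in
Remark~\ref{rmk:conditions}; the proof does not depend on them.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:slln}}
\label{app:lemma}

The mean is continuous by dominated convergence, so we may subtract it and
assume $Eh_1=0$. Let
$\omega_i(\rho)=\sup_{\|u-v\|\le\rho}\|h_i(u)-h_i(v)\|$, and let $U_\rho$ be a
finite $\rho$-net of $U$. By the ordinary strong law, almost surely,
\[
\sup_U\Bigl\|\frac1n\sum_{i=1}^n h_i\Bigr\|
\le\max_{U_\rho}\Bigl\|\frac1n\sum_{i=1}^n h_i\Bigr\|
+\frac1n\sum_{i=1}^n\omega_i(\rho)\longrightarrow E\omega_1(\rho).
\]
Take $\rho=1/k$ and let $k\to\infty$. The limit tends to zero by uniform
continuity and dominated convergence. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
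\label{app:theorem}

\emph{Step 1: the Bartlett identities.}
The tilted density $g=qf/C$ has score $\partial_\theta\log g=r$, so
\[
qr\,f=C\,\partial_\theta g,\qquad
q\,(\partial_\theta r+rr^\top)\,f=C\,\partial_\theta^2g .
\]
By (C3), $\int g\,dy=1$ can be differentiated twice under the integral sign, so
both right-hand sides integrate to zero in $y$. Set $\theta=\theta_0$, average
over $X$ and apply (\ref{eq:ht}). This gives $E_s\varphi(\theta_0,\eta)=0$ for
all $\eta$ near $\eta^*$, and $E_s\partial_\theta\varphi(\gamma_0)=-A$. By (C4)
the first identity can be differentiated in $\eta$ under the expectation. Hence
\begin{equation}
E_s\varphi(\gamma_0)=0,\qquad E_s\partial_\gamma\varphi(\gamma_0)=(-A,\;0).
\label{eq:moments}
\end{equation}

\emph{Step 2: the Gaussian limit of the bootstrap score.}
Since $|H_i|\le\|t\|^2\|\varphi_i\|^2/2$, Lemma~\ref{lem:slln} applies to $H_i$
on $K\times\{\|t\|\le k\}\times[0,1]$ for each $k=1,2,\ldots$. Moreover,
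$E_sH_1(\gamma_0,t,0)=t^\top Vt/2$. So, outside a single null set of data, the
right-hand side of (\ref{eq:cf}) at $\gamma=\gamma_n$ tends to
$\exp(-t^\top Vt/2)$ for every $t$ and every sequence $\gamma_n\to\gamma_0$. By
L\'evy's continuity theorem,
\begin{equation}
\sqrt n\,(F_n^\xi-F_n)(\gamma_n)\rightsquigarrow N(0,V)
\quad\text{under }P_\xi .
\label{eq:score}
\end{equation}
The sequence $\gamma_n$ may depend on the data in any way, but not on $\xi$.

\emph{Step 3: roots and linearization.}
Let $G_n$ stand for either $F_n$ or $F_n^\xi$. Apply Lemma~\ref{lem:slln} to
$(\varphi_i,\partial_\gamma\varphi_i)$ and to
$\xi_i(\varphi_i,\partial_\gamma\varphi_i)$, which have the same mean. By
Fubini's theorem, for almost every data sequence and then for almost every
$\xi$,
\[
G_n\to E_s\varphi,\qquad
\partial_\gamma G_n\to E_s\partial_\gamma\varphi
\qquad\text{uniformly on }K,
\]
and both limits are continuous. The rest of this step is deterministic.

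By (\ref{eq:moments}) there is a nonrandom closed ball $B$ centered at
$\theta_0$ such that
$\|\mathrm{Id}+A^{-1}E_s\partial_\theta\varphi(\theta,\eta)\|\le1/4$ in operator
norm for $\theta\in B$ and $\eta$ near $\eta^*$. Let $\eta_n\to\eta^*$. For
large $n$, the map
\[
\theta\longmapsto\theta+A^{-1}G_n(\theta,\eta_n)
\]
is $\tfrac12$-Lipschitz on $B$, and it moves $\theta_0$ by
$\epsilon_n=\|A^{-1}G_n(\theta_0,\eta_n)\|\to0$. It is therefore eventually a
contraction of $B$ into itself. Thus $G_n(\cdot,\eta_n)$ has exactly one zero in
$B$, and that zero lies within $2\epsilon_n$ of $\theta_0$.

For any two sequences $\gamma_n=(\theta_n,\eta_n)$ and
$\gamma_n'=(\theta_n',\eta_n')$ tending to $\gamma_0$, integrate
$\partial_\gamma G_n$ along the segment joining them. By (\ref{eq:moments}),
\begin{equation}
G_n(\gamma_n')-G_n(\gamma_n)
=-\{A+o(1)\}(\theta_n'-\theta_n)+o(1)(\eta_n'-\eta_n).
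\label{eq:linear}
\end{equation}

\emph{Step 4: the posterior (claim (a)).}
Fix data outside the null sets of Steps 2 and~3, and any sequence
$\eta_n\to\eta^*$. Let $\theta_n$ and $\theta_n^\xi$ be the zeros in $B$ of
$F_n(\cdot,\eta_n)$ and $F_n^\xi(\cdot,\eta_n)$. Apply (\ref{eq:linear}) to
$F_n^\xi$ with $\gamma_n=(\theta_n,\eta_n)$ and
$\gamma_n'=(\theta_n^\xi,\eta_n)$. For almost every $\xi$ and all large $n$,
\[
\{A+o(1)\}\sqrt n\,(\theta_n^\xi-\theta_n)
=\sqrt n\,F_n^\xi(\gamma_n)
=\sqrt n\,(F_n^\xi-F_n)(\gamma_n).
\]
By (\ref{eq:score}) and Slutsky's lemma,
$\sqrt n(\theta_n^\xi-\theta_n)\rightsquigarrow N(0,\Sigma)$ under $P_\xi$.
Taking $\eta_n=\hat\eta_n$ proves the first assertion.

Under (C2) alone, every subsequence has a further subsequence along which
$\hat\eta_n\to\eta^*$ almost surely. Take $\eta_n=\hat\eta_n$ along it and
$\eta_n=\eta^*$ elsewhere. Then (\ref{eq:main}) holds almost surely along that
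further subsequence, which proves convergence in probability.

\emph{Step 5: the center and coverage (claims (b) and (c)).}
The same subsequence argument turns the conclusions of Step~3 into statements in
probability. Apply (\ref{eq:linear}) to $F_n$ between $\gamma_0$ and
$(\hat\theta_n,\hat\eta_n)$. With probability tending to one,
\[
\{A+o_p(1)\}\sqrt n\,(\hat\theta_n-\theta_0)
=\sqrt n\,F_n(\gamma_0)+o_p(1)\sqrt n\,(\hat\eta_n-\eta^*).
\]
The last term is $o_p(1)$ by (C2), and
$\sqrt nF_n(\gamma_0)\rightsquigarrow N(0,V)$ by the ordinary central limit
theorem. This proves (b).

The support of $T(\zeta)$ is the closure of $T(\mathbb R^d)$, an interval, so
its $a$-quantile $\tau(a)$ is unique. By (a) and continuous mapping, again along
almost surely convergent subsequences, $\tau_n(a)\to_p\tau(a)$. By (b) and the
symmetry of $\zeta$,
\[
T_n\{\sqrt n(\theta_0-\hat\theta_n)\}-\tau_n(a)
\rightsquigarrow T(\zeta)-\tau(a).
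\]
The limit has no atom at zero and is negative with probability $a$. This
proves~(c). \qed

\begin{remark}[Samples drawn afresh]
\label{rmk:redrawn}
Suppose that a new Poisson sample, with indicators $I_{Nk}$, is drawn from each
of the nested populations, as the framework of \citet{isaki1982} allows.
Statements in probability or in distribution are unaffected. The almost-sure
statement also persists if the bound in \textup{(C4)} holds under $E_p$, which
is automatic for bounded weights.

To see this, attach the $\xi$'s to population units. Only the ordinary strong
law in Appendix~\ref{app:lemma} needs replacing, by
$N^{-1}\sum_{k\le N}I_{Nk}h_k\to\varrho E_sh$ almost surely when
$E_p|h|<\infty$. For bounded $h$, including $h=1$, this follows from Hoeffding's
inequality and the Borel--Cantelli lemma. Truncating $h$ at $M$ changes the
average by at most $N^{-1}\sum_{k\le N}|h_k|1\{|h_k|>M\}$, whose almost-sure
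limit tends to zero as $M\to\infty$.
\end{remark}

\section{Two examples on the regularity conditions}
\label{app:examples}

Both examples satisfy the printed hypotheses of Theorem~1 of MKC. In both, $W$
is independent of $(X,Y)$ and has population density $2w/3$ on $(1,2)$, so it is
uniform on $(1,2)$ in the sample. The factor $q$ is free of $y$, so $m=0$. All
estimating equations are linear in $\theta$ with a unique solution, and
$\theta_0=0$.

Given $q(x;\eta)<1/2$ and a function $0<L(w;\eta)\le1$, let the working density
equal $L/2$ on $(1,2)$. Spread its remaining mass over $(2,\infty)$ so that its
mean is $1/q$. Then $\tilde\pi=q$, and the maximum-likelihood estimator
$\hat\eta_n$ maximizes $\prod_iL(w_i;\eta)$.

\subsection{Smoothness without a moment bound}
\label{app:envelope}

Let $Y\mid X\sim N(\theta X,1)$, with $P(X>t)=t^{-1/2}$ for $t\ge1$. For
$|\eta|\le1$ take
\[
q=(x^{-2}+\eta^2)/5,\qquad L=\exp\{-(w-3/2-\eta)^2\}.
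\]
Then $\hat\eta_n=\bar w-3/2\to0$ almost surely, and
$\sqrt n\,\hat\eta_n\rightsquigarrow N(0,1/12)$. The weighted score
$\varphi=w(1+\eta^2x^2)(y/x-\theta)/5$ is a polynomial in $\gamma$, and
(C1)--(C3) hold.

The draw $\theta^{(j)}$ is the average of the $y_i/x_i$ with weights
$b_i=\xi_iw_i(1+\hat\eta_n^2x_i^2)$. Given all $(x_i,w_i,\xi_i)$, it is centered
normal with variance
\[
\frac{\sum_ib_i^2x_i^{-2}}{(\sum_ib_i)^2}
\le\frac{4\max_i\xi_i}{\sum_ib_i}=O_p(n^{-3}\log n).
\]
For the last bound, keep only the unit with the largest $x_i$ in the
denominator, and note that $n^{-2}\max_ix_i$ and $n\hat\eta_n^2$ converge in law
to strictly positive variables. The same calculation with $\xi_i=1$ applies to
$\hat\theta_n$. Hence $\sqrt n(\theta^{(j)}-\hat\theta_n)\to_p0$ although
$\Sigma>0$, and (\ref{eq:main}) fails even in probability.

\subsection{Weak consistency without strong consistency}
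\label{app:strong}

Let $X$ be Bernoulli$(1/2)$, $Y\mid X\sim N(\theta,1)$ and $q=1/(3+\eta x)$.
Conditions (C1), (C3) and (C4) hold around both $\eta=0$ and $\eta=1$. The
corresponding sandwich variances are
\[
\Sigma_\eta=\frac{E_s(W^2)\,E_s(q^2)}{\{E_s(W)\,E_s(q)\}^2},
\qquad\text{so that}\qquad\Sigma_1=\tfrac{50}{49}\,\Sigma_0 .
\]
Choose $D=D(W)$ so that, in the sample, $D+1$ has a continuous symmetric law
with $P(|D+1|>t)\sim1/(t\log t)$. Let the working model have two members, given
by $L(w;0)=\exp(-D^+)$ and $L(w;1)=\exp(-D^-)$. Then $\hat\eta_n=1$ exactly when
$\sum_{i\le n}D_i>0$.

For symmetric i.i.d.\ variables whose tail probabilities are $o(1/t)$, the
sample mean tends to zero in probability \citep[Section~VII.7]{feller1971}. Thus
$n^{-1}\sum_iD_i\to_p-1$ and $P(\hat\eta_n=0)\to1$, so (C2) holds with
$\eta^*=0$.

On the other hand, $E_s|D|=\infty$, so
$\limsup_n|n^{-1}\sum_i(D_i+1)|=\infty$ almost surely by the Borel--Cantelli
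lemma. By symmetry and the zero--one law, the same holds without the absolute
value. Hence $\hat\eta_n=1$ infinitely often. Theorem~\ref{thm:main}(a), applied
with the constant estimator $1$, shows that the conditional law tends to
$N(0,\Sigma_1)$ along those $n$. So (\ref{eq:main}) holds in probability but
fails for almost every data sequence.

\end{document}
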